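# How many projections can a stored half-space replace on a fixed schedule?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of the subgradient extragradient algorithm of Sripattanet and Kangtunyakarn projects three times onto the feasible set $C$ and once onto a supporting half-space. We study how many projections onto $C$ can be replaced by projections onto the most recent half-space, when the step size is constant and the replacements are fixed in advance. Let $p=\log_2(1+\sqrt2)$. If $K$ exact projections remain, then for some problem with a linear objective the error at the last of them is at least of order $K^{-p}$, up to a power of $\log K$. This holds however many half-space steps are taken. The exponent is sharp: for convex functions with $L$-Lipschitz gradient, $n$ projected gradient steps of size at most $1/L$ keep their usual $O(1/n)$ bound with at most $3n^{1/p}$ exact projections, where $1/p=0.786\ldots$. For inverse strongly monotone operators, the plain projection method needs a fixed proportion of exact projections even to keep the distance to the solution within a constant factor of its initial value. We give an application to split minimization.

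**MSC:** 47J20; 47J25; 90C25; 90C60

**Keywords:** Subgradient extragradient; Half-space; Lower bound; Silver ratio; Split minimization

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. For $D:H\to H$, the set $VI(C,D)$ consists of the points $x^*\in C$ with
$$\langle Dx^*,y-x^*\rangle\ge0\quad\text{for all }y\in C.$$
When $D=\nabla f$ with $f$ convex, these are the minimizers of $f$ on $C$.

The extragradient method of Korpelevich [8] needs two projections onto $C$ per iteration. Censor, Gibali and Reich [5] observed that the first projection supplies a half-space containing $C$, which can stand in for $C$ in the second. The following rule allows that half-space to be used repeatedly.

**Algorithm 1** (Projection on a schedule) *Label the successive calls of a map $\Pi$, in advance, as exact or cheap. The first call is exact.*

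*Exact call: return $\Pi v=y:=P_Cv$ and store*
$$E=\{u\in H:\langle v-y,u-y\rangle\le0\}.\tag{1}$$

*Cheap call: return $\Pi v=P_Ev$, where $E$ is the set stored most recently.*

We call the list of labels a *schedule*.

Sripattanet and Kangtunyakarn [11] used the half-space (1) for a split system of variational inequalities with a fixed point constraint. Take their three operators equal to $D$, their nonexpansive map equal to the identity, and their second system trivial. Their iteration is then the all-exact case of
$$\begin{aligned}
u_n&=ax_n+(1-a)\Pi(x_n-\zeta Dx_n),\\
T_n&=ax_n+(1-a)\Pi(u_n-\zeta Du_n),\\
y_n&=\Pi(T_n-\zeta DT_n),\\
x_{n+1}&=\alpha_nT_n+(1-\alpha_n)P_E(T_n-\zeta Dy_n).
\end{aligned}\tag{2}$$
The half-space is introduced to avoid projections onto $C$, yet three of the four projections in (2) remain exact. We ask how many have to. We ask the same for the plain projection method
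$$x_{n+1}=\Pi(x_n-\zeta Dx_n).\tag{3}$$
If $D$ is constant and $a=\alpha_n=0$, one iteration of (2) is three iterations of (3).

The obvious replacements fail. Using one exact projection in every three, evenly spaced, can already produce a cycle (Section 5). Uneven schedules do much better. Put
$$p=\log_2(1+\sqrt2)=1.271\ldots,\qquad \beta=1/p=0.786\ldots.$$
We prove the following.

* For (2) with any prescribed parameters, and for (3), the worst-case objective error at the $K$th exact projection is at least of order $K^{-p}$, up to logarithms. Linear objectives suffice (Theorem 3.1).
* For (3) with $D=\nabla f$, where $f$ is convex, $\nabla f$ is $L$-Lipschitz and $\zeta\le1/L$, the classical bound after $n$ steps holds with at most $3n^\beta$ exact projections (Theorem 3.2).
* For (3) with inverse strongly monotone $D$, no sublinear number of exact projections keeps the worst-case growth of the distance to the solution bounded (Theorem 3.3).

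The number $p$ is known from gradient descent with long steps. The rate $K^{-p}$ is due to Altschuler and Parrilo [1], and proximal versions are in [4, 12]. Our way of joining schedules is modelled on [1, 6, 14]. In those works the step size varies. Here it is constant, and the new point of Theorem 3.2 is that a run of half-space steps, along which the gradient changes, can play the part of one long step.

The closest lower bounds are in the 2026 preprints [7, 9, 13] on gradient descent, the last of which reaches $K^{-p-o(1)}$. We cite these three from memory and use no statement from them. The chain of stages, the turn along a circular arc and the extremal choice of stages below should be credited to that line of work. We add the reduction from half-space methods, a construction that tolerates the nested averaging in (2), an error term that is only a power of $\log K$, and the construction for nongradient operators.

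Our lower bounds concern fixed schedules, one stored half-space, the last exact iterate, and a dimension that may depend on the schedule. Methods with momentum [3] or control variates [10] save projections by other means and are not covered.

## 2 Preliminaries

The following facts can be found in [2]. One has $y=P_Cv$ exactly when $y\in C$ and $v-y$ lies in the normal cone $N_C(y)$. Similarly, $y=\operatorname{prox}_\psi v$ exactly when $v-y\in\partial\psi(y)$. Both maps are nonexpansive. If $f$ is convex with $1$-Lipschitz gradient, then $I-\nabla f$ is nonexpansive and
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.\tag{4}$$
An operator $D$ is *$d$-inverse strongly monotone* if $\langle Dx-Dy,x-y\rangle\ge d\|Dx-Dy\|^2$ for all $x,y$.

Let $\psi:\mathbb R^N\to[0,\infty)$ be convex and Lipschitz with $\psi(0)=0$, and let $B$ be linear. The *model iteration* for $(\psi,B)$ is (2) or (3) with these changes:

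* $\zeta D$ is replaced by $B$;
* an exact call returns $y=\operatorname{prox}_\psi v$ and stores $\nu=v-y$;
* $P_Ev$ is replaced by $v-\nu$.

**Lemma 2.1** *For $\omega>0$ put*
$$C_\omega=\{(x,r):\omega r\ge\psi(x)\},\qquad \zeta D_\omega(x,r)=(Bx,\omega).$$
*Run (2) or (3) from $(X,\psi(X)/\omega)$. As $\omega\to\infty$, each iterate tends to $(x,0)$, where $x$ is the corresponding model iterate started at $X$. At an exact projection, moreover, $\omega r\to\psi(x)$.*

*Proof* By induction, a point to be projected has the form $(v_\omega,r_\omega-\omega)$ with $v_\omega\to v$ and $r_\omega\to0$. Its projection onto $C_\omega$ is a boundary point $(y_\omega,\psi(y_\omega)/\omega)$. This point stays bounded, because $(0,-\omega)$ projects to the origin. The normal cone condition gives $\nu_\omega\in\partial\psi(y_\omega)$ with
$$v_\omega-y_\omega=\bigl(1+\psi(y_\omega)/\omega^2-r_\omega/\omega\bigr)\nu_\omega.$$
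Hence $y_\omega+\nu_\omega\to v$. It follows that $y_\omega\to y=\operatorname{prox}_\psi v$ and $\nu_\omega\to\nu=v-y$.

The stored half-space is $\{(x,r):\omega r\ge\psi(y_\omega)+\langle\nu_\omega,x-y_\omega\rangle\}$. Projecting a point of the above form onto it subtracts $(1+o(1/\omega))(\nu_\omega,-\omega)$. This completes the induction. □

Let $Y_k$ and $\nu_k$ be the output and the stored vector of the $k$th exact call in the model, $1\le k\le K$. If $B=0$, then
$$X_{k+1}=X_k-h_k\nu_k,\qquad Y_k=X_k-\delta_k\nu_{k-1}-\nu_k,\qquad \nu_k\in\partial\psi(Y_k).\tag{5}$$
Here $X_1$ is the starting point, $\nu_0=0$, and the numbers $h_k\ge0$ and $\delta_k\in[0,1]$ do not depend on $\psi$.

To see this, give each call in (3) weight $1$. Give the three calls in (2) the weights $(1-a)^2$, $1-a$ and $1-\alpha_n$. Then $h_k$ is the total weight of the $k$th exact call and the cheap calls directly after it. Also $\delta_k=a(1-a)$ if that exact call is in the second line of (2), and $\delta_k=0$ otherwise.

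We build hard instances from pieces that pass a displacement from one coordinate to the next.

**Definition 2.2** Let $\mathcal I$ be a set of consecutive indices below $K$. Its *period* consists of these exact calls and the cheap calls directly after each. A *stage* on $\mathcal I$ consists of a convex Lipschitz function $\psi_{\mathcal I}(\xi,\eta,z)\ge0$ with $\xi,\eta\in\mathbb R$, a linear map $B_{\mathcal I}$ acting only on $z$, and a level $\lambda\ge0$.

Run the model over the period from $(\Delta,0,0)$, and continue with all later stored vectors equal to zero. The stage has *input* $\Delta>0$ and *gain* $G$ if the following hold.

1. $\psi_{\mathcal I}(\xi,0,0)=0$ for $\xi\le0$.
2. $\eta\le\lambda$ at $Y_k$ for $k\in\mathcal I$. At the end of the period $\eta\ge\lambda+G\Delta$, and the stored vector has nonpositive $\eta$-component.
3. $\xi\ge0$ at every $Y_k$ in or after the period.
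4. $\psi_{\mathcal I}$ vanishes at every $Y_k$ after the period, even if $\eta$ is changed to any value $\ge\lambda$.

At the first index of $\mathcal I$, the term $-\delta_k\nu_{k-1}$ of (5) comes from the preceding stage. It adds an *offset* $o\ge0$ to $\xi$ at that one point, and the stage may depend on $o$. Replacing $\psi_{\mathcal I}$ by $u^2\psi_{\mathcal I}(\cdot/u)$ scales the trajectory by $u$, so it suffices to construct stages for one value of $\Delta$.

**Lemma 2.3** *Let consecutive intervals $\mathcal I_1,\dots,\mathcal I_r$, starting at index $1$, admit stages for all offsets that occur. Let $G$ be the product of their gains ($G=1$ if $r=0$). For every $\Delta>0$ there is a model instance whose starting point has norm $\Delta$ and for which $\|Y_K\|\ge G\Delta$. Its map $B$ is the direct sum of the $B_{\mathcal I_i}$ and a zero map.*

*If all $B_{\mathcal I_i}$ vanish, there is also such an instance with*
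$$\psi(Y_K)\ge\frac{G^2\Delta^2}{4(\tau+2)},\tag{6}$$
*where $\tau$ is the sum of the $h_k$, $k<K$, that come after $\mathcal I_r$.*

*Proof* Use coordinates $x^1,\dots,x^{r+1}$ and separate variables $z$ for each stage. Stage $i$ uses $\xi=x^i-\lambda_{i-1}$ and $\eta=x^{i+1}$, where $\lambda_0=0$. Choose the stages in order, each for the input and offset left by its predecessor. Let $\psi$ be the sum of their functions. Then $\psi(0)=0$ by property 1. Start with $x^1=\Delta$ and all other coordinates zero.

At a point $Y_k$ with $k\in\mathcal I_i$, the later functions vanish by properties 1 and 2, and the earlier ones by properties 3 and 4. Each of them therefore has $0$ as a subgradient. Proximal points are unique, so the model follows the stages in turn. At the end, $\Delta':=x^{r+1}-\lambda_r\ge G\Delta$.

For (6), add $u\,(x^{r+1}-\lambda_r)_+$ to $\psi$, with $u=\Delta'/(2\tau+4)$. By (5), $x^{r+1}-\lambda_r\ge\Delta'/2$ at all remaining points $Y_k$. Hence $\psi(Y_K)\ge u\Delta'/2$. □

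Fix a sufficiently large absolute constant $s_0\ge e^{6000}$ and put
$$\phi(s)=s\Bigl(1+\frac{480}{\log s}\Bigr),\qquad s\ge s_0.$$
This function is increasing and concave, and $\phi(s)/s$ is decreasing.

**Lemma 2.4** *In (5), let $h$ be the last weight in $\mathcal I$ and $\tau$ the sum of the others. If $s\ge\max\{s_0,\tau,h^{5/9}\}$ and $h\ge\log^2s$, then for every offset $\mathcal I$ admits a stage with $B_{\mathcal I}=0$ and gain $h/\phi(s)$.*

*Proof* Renumber so that $\mathcal I=\{1,\dots,j\}$. Put $\varepsilon=60/\log s\le1/100$ and $\sigma=\varepsilon h^{-4/9}$. Consider the arc
$$g(\theta)=(\cos\theta+\varepsilon,\ \sin\theta-\varepsilon),\qquad \theta_-:=\arcsin\varepsilon\le\theta\le\theta_+:=\arccos(\sigma-\varepsilon).$$
On it, $\sigma\le g_1\le1+\varepsilon$, $0\le g_2\le1$ and $\|g\|\le3/2$. The vector $g(\theta_-)$ is horizontal. The vector $g(\theta_+)$ has components $\sigma$ and at least $1-2\varepsilon$. If $j=1$, keep only the point $g(\theta_+)$ of the arc.

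Let $\chi(V)=\max\{0,\max_\theta\langle g(\theta),V\rangle\}$. If $\arg V\in[0,3\pi/4]$ and $\theta$ is the admissible angle nearest to $\arg V$, then $g(\theta)$ attains this maximum. Thus $g(\theta)\in\partial\chi(V)$.

*The trajectory.* Given admissible angles $\theta_1,\dots,\theta_j$, put $v_k=g(\theta_k)$ and
$$Z_j=(-120,\log s),\qquad Z_k=Z_{k+1}+h_kv_k,$$
$$V_1=Z_1-v_1+(o,0),\qquad V_k=Z_k-v_k-\delta_kv_{k-1}\quad(k\ge2).$$
Every $Z_k$ has second coordinate at least $60/\varepsilon$, and $\vartheta_k:=\arg Z_k\in(0,\pi/2+2\varepsilon]$. A perturbation of norm at most $3$ changes this angle by at most $\varepsilon/10$, and the offset can only decrease it. Hence
$$0<\arg V_k\le\vartheta_k+\varepsilon/10.$$
By Brouwer's theorem, the angles can be chosen so that each $\theta_k$ is the admissible angle nearest to $\arg V_k$. Then $v_k\in\partial\chi(V_k)$. Also $v_j=g(\theta_+)$, since for $j\ge2$ we have $\arg V_j\ge\pi/2+\arctan(2\varepsilon)-\varepsilon/10\ge\theta_+$.

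*The height of $Z_1$.* Let $k<j$. If $\vartheta_k<\theta_--\varepsilon/10$, then $v_k$ is horizontal. Otherwise $\theta_k\le\vartheta_k+\varepsilon/10$, and
$$\|Z_{k+1}\|\sin(\vartheta_{k+1}-\vartheta_k)=h_k\bigl[\sin(\vartheta_k-\theta_k)+\varepsilon(\sin\vartheta_k+\cos\vartheta_k)\bigr]\ge\frac{\varepsilon h_k}2.$$
So the second case, once it occurs, persists for all later $k$. In that case
$$\log\frac{\|Z_k\|}{\|Z_{k+1}\|}\le\frac{3h_k}{2\|Z_{k+1}\|}\le\frac3\varepsilon(\vartheta_{k+1}-\vartheta_k).$$
Write $Z_1=(\mu,\lambda)$. Horizontal steps do not change the second coordinate, so summing gives
$$\lambda\le\|Z_j\|e^{5/\varepsilon}\le\varepsilon e^{6/\varepsilon}=\varepsilon s^{1/10}.$$
Since $h^{4/9}\le s^{4/5}$, we obtain
$$\lambda/\sigma\le s^{9/10}\le\varepsilon s,\qquad \mu\le(1+\varepsilon)s-120.\tag{7}$$

*The stage.* Take input $\Delta=(1+4\varepsilon)s$, level $\lambda$, and
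$$\psi_{\mathcal I}(\xi,\eta)=\chi(\xi-\Delta+\mu,\ \lambda-\eta).$$
In the coordinates of $\chi$, the points $X_k,Y_k$ of (5) are $Z_k,V_k$. By (7), $\Delta-\mu\ge3\varepsilon s+120$.

Property 1 follows from $g_1\ge\sigma$, $g_2\le1$ and (7). Every $V_k$ has positive second coordinate, so $\eta\le\lambda$ there. At the end of the period,
$$\eta-\lambda\ge(1-2\varepsilon)h-\log s\ge(1-3\varepsilon)h\ge\frac{h\Delta}{(1+8\varepsilon)s}=\frac{h\Delta}{\phi(s)}.$$
This gives property 2. The first argument of $\chi$ is always at least $-123-\sigma(h+1)\ge-120-3\varepsilon s$, which gives property 3. After the period that argument is negative. Since $\chi$ vanishes on the negative quadrant, property 4 holds. □

The exponent $\beta$ enters through the next inequality; compare [6, 14].

**Lemma 2.5** *If $x,y\ge0$ and $x+y+xy\ge1$, then $x^\beta+y^\beta\ge1$.*

*Proof* It suffices to show that $F(x)=x^\beta+\bigl(\frac{1-x}{1+x}\bigr)^\beta\ge1$ on $[0,1]$. With $x_0=\sqrt2-1$, we have $F(0)=F(x_0)=F(1)=1$ and $F'(x_0)=0$. The sign of $F'$ is that of
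$$(1-\beta)\log\frac{1-x}{x}+(1+\beta)\log(1+x)-\log2.$$
The critical points of this expression solve a quadratic equation, so $F'$ has at most three zeros. By Rolle's theorem there is exactly one in each of $(0,x_0)$ and $(x_0,1)$. Hence $F-1$ has no zero in either interval. It is positive near $0$ and near $1$. □

Consider a list $b_0,m_1,b_1,\dots,m_k,b_k$ with $b_i\ge s_0$ and $m_i\ge0$. Deleting the entries $m_j$ with $j\in J$ cuts the list into *gaps*. The *length* of a gap is the sum of its entries. Put
$$\operatorname{cost}(J)=\frac{\prod_{\text{gaps}}\phi(\text{length})}{\prod_{j\in J}m_j}\in(0,\infty].$$

**Lemma 2.6** *There is an absolute constant $c_1$ such that, with $\Sigma=\sum_ib_i^\beta$,*
$$\min_J\operatorname{cost}(J)\le c_1\Sigma^p(\log\Sigma)^{c_1}.$$

*Proof* Let $y_0=3^{-1/(1-\beta)}$, $\gamma=3000/y_0$ and $\Psi(s)=s^\beta/(\log s)^\gamma$. We take $s_0$ so large that $\Psi$ increases on $[s_0,\infty)$. For fixed $b_i$, let $U$ be the supremum of $\min_J\operatorname{cost}(J)$ over all $m\in[0,\infty)^k$. We show by induction on $k$ that
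$$U=\phi(\ell)\quad\text{for some }\ell\ge s_0\text{ with }\Psi(\ell)\le\sum_i\Psi(b_i).\tag{8}$$
This gives $\ell^\beta\le\Sigma(\log\ell)^\gamma$, and the lemma follows. The case $k=0$ is trivial.

*An extremal list.* Cutting at $j$ and using the induction hypothesis on both sides bounds the minimum by a constant divided by $m_j$. The minimum is continuous in $m$, so the supremum is attained. Fix a maximizing $m$, and call $J$ *tight* if its cost is $U$.

Every index belongs to some tight set, since otherwise a small increase of $m_j$ would raise the minimum. In particular all $m_j$ are positive. No index belongs to every tight set, since otherwise a small decrease of $m_j$ would raise the minimum.

Adding to $J$ an index $j$ that splits a gap into lengths $\ell_1,\ell_2$ multiplies the cost by
$$\frac{\phi(\ell_1)\phi(\ell_2)}{m_j\,\phi(\ell_1+m_j+\ell_2)}.$$
This factor increases strictly with $\ell_1$ and $\ell_2$, because $\log\phi$ is strictly concave. Therefore
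$$\operatorname{cost}(J\cup J')\operatorname{cost}(J\cap J')\le\operatorname{cost}(J)\operatorname{cost}(J'),$$
with strict inequality when $J$ and $J'$ are nonempty and disjoint. So intersections of tight sets are tight, and $\emptyset$ is tight. Moreover, any two nonempty tight sets meet. Hence they all contain one minimal nonempty tight set $J_0$.

Suppose that $J_0$ contains two indices $i,j$, with $m_i\ge m_j$. For small $t>0$, replacing these entries by $m_i+t+t^3$ and $m_j-t$ raises their sum and lowers their product. This raises the cost of every tight set, a contradiction. Thus $J_0=\{j\}$.

*The recursion.* Let $\ell_1,\ell_2$ be the gap lengths for $\{j\}$, and let $\ell=\ell_1+m_j+\ell_2$. Then
$$U=\phi(\ell)=\phi(\ell_1)\phi(\ell_2)/m_j.$$
Since $\{j\}$ is tight, the empty set is optimal within each of its two gaps. By induction, $\Psi(\ell_1)+\Psi(\ell_2)\le\sum_i\Psi(b_i)$. It remains to prove $\Psi(\ell)\le\Psi(\ell_1)+\Psi(\ell_2)$.

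Put $x=\ell_1/\ell$ and $y=\ell_2/\ell$, and assume by symmetry that $y\le x$. We have
$$1\le x+y+\kappa xy,\qquad \kappa:=\frac{\phi(\ell_1)\phi(\ell_2)}{\ell_1\ell_2}\in[1,2].$$
If $y\le y_0$, then $x^\beta+y^\beta\ge1-3y+y^\beta\ge1$, which suffices.

Otherwise $x,y\in[y_0,1-y_0]$, so $\frac12\log\ell\le\log\ell_i\le\log\ell-y_0$. Hence
$$\kappa\le1+\frac{3000}{\log\ell}\le\Bigl(\frac{\log\ell}{\log\ell_i}\Bigr)^\gamma\qquad(i=1,2).$$
Lemma 2.5, applied to $\kappa x$ and $\kappa y$, gives $\ell^\beta\le\kappa(\ell_1^\beta+\ell_2^\beta)$. This proves (8). □

The last lemma is needed for the upper bound.

**Lemma 2.7** *Let $f$ be convex with $1$-Lipschitz gradient, and run (3) with $\zeta D=\nabla f$. Let an exact step lead from $x$ to $y$. Put $\nu=x-\nabla f(x)-y$ and $w=\nabla f(y)+\nu$. Let $m\ge0$ cheap steps then lead to $x'$. Each of them has length at most $\|w\|\le\|x-y\|$, and for all $z\in C$,*
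$$\|y-z\|^2+2\bigl(f(y)-f(z)\bigr)+\|w\|^2\le\|x-z\|^2,\tag{9}$$
$$\|x'-z\|^2+2m\bigl(f(y)-f(z)\bigr)\le\|y-z\|^2+m^2\|w\|^2.\tag{10}$$

*Proof* Put $r=x-y$ and $e=\nabla f(x)-\nabla f(y)$, so that $w=r-e$ and $\|w\|\le\|r\|$. Convexity at $x$, inequality (4) and $\langle\nu,z-y\rangle\le0$ give
$$f(z)-f(y)\ge\langle r,z-y\rangle-\langle e,r\rangle+\tfrac12\|e\|^2.$$
This is (9).

Let $q_0=y,\dots,q_m=x'$ be the points of the cheap run. Put $\nu_0=\nu$, $\nu_{j+1}=q_j-\nabla f(q_j)-q_{j+1}$ and $w_j=\nabla f(q_j)+\nu_j$. Then $\nu_j\in N_E(q_j)$, so $q_j=P_E(q_j+\nu_j)$. Nonexpansiveness of $I-\nabla f$ and of $P_E$ gives
$$\|w_{j+1}\|\le\|q_{j+1}-q_j\|\le\|w_j\|\le\|w\|.$$
Since $q_j\in E$, we also have $f(q_j)\ge f(y)+\langle w,q_j-y\rangle\ge f(y)-j\|w\|^2$. For $z\in C\subseteq E$,
$$\begin{aligned}
\|q_{j+1}-z\|^2-\|q_j-z\|^2
&\le2\langle\nabla f(q_j),z-q_{j+1}\rangle-\|q_{j+1}-q_j\|^2\\
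&\le2\bigl(f(z)-f(q_j)\bigr)+2\langle w_j,q_j-q_{j+1}\rangle-\|q_{j+1}-q_j\|^2\\
&\le2\bigl(f(z)-f(y)\bigr)+(2j+1)\|w\|^2.
\end{aligned}$$
Summing over $0\le j<m$ gives (10). □

## 3 Main results

**Theorem 3.1** *There are absolute constants $c,c'>0$ with the following property. Fix $\zeta,R>0$ and either iteration (3) or iteration (2) with prescribed $a\in[0,1)$ and $\alpha_n\in[0,1]$. Fix any finite schedule, and let $K$ be its number of exact calls.*

*Then there are a Euclidean space, a closed convex set $C$, a linear function $f$ with a minimizer $x^*$ on $C$, and a starting point in $C$ within distance $R$ of $x^*$, such that for $D=\nabla f$ the output $y$ of the last exact call satisfies*
$$f(y)-f(x^*)\ge\frac{cR^2}{\zeta K^p(\log 2K)^{c'}}.$$

*Proof* Apply Lemma 2.1 with $B=0$, $\zeta f(x,r)=\omega r$ and $x^*=0$. It suffices to find an instance of (5) with $\|X_1\|=R/2$ and $\psi(Y_K)$ at least a constant times $R^2K^{-p}(\log2K)^{-c'}$. Only $h_1,\dots,h_{K-1}$ matter. Let $M_0=c_2\log^2(2K)$, where $c_2$ is a large absolute constant.

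*Step 1: a cutoff.* For $M\ge M_0$, put
$$N(M)=\#\{k:h_k>M\},\qquad S(M)=\sum_{h_k\le M}h_k.$$
Let $M_*$ be the least $M\ge M_0$ with $N(M)\ge1$ and $S(M)\le0.9MN(M)$. The least value is attained because $S$ and $N$ are right-continuous. If there is no such $M$, let $M_*=\max\{M_0,h_1,\dots,h_{K-1}\}$.

The function $W(M)=\sum_k\min\{h_k,M\}=S(M)+MN(M)$ has derivative $N(M)$ almost everywhere. On $[M_0,M_*)$ it therefore satisfies $MW'\le\frac{10}{19}W$. Since $W(M_0)\le KM_0$, we get
$$N(M)\le W(M)/M\le K(M_0/M)^{9/19}\qquad(M_0\le M<M_*).$$
Put $\rho=5\beta/9$, so that $1/3<\rho<0.44<9/19$. Then
$$\sum_{h_k\le M_*}h_k^\rho\le KM_0^\rho+\int_{M_0}^{M_*}\rho M^{\rho-1}N(M)\,dM\le15KM_0^\rho.\tag{11}$$

*Step 2: weights above the cutoff.* End an interval at every index with $h_k>M_*$. For such an interval, with $h$ and $\tau$ as in Lemma 2.4, take $s=\tau+h^{5/9}$. Then $s_0\le s\le Kh$, and $h>M_0$ implies $h\ge\log^2s$. So the lemma applies.

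The gain $h/\phi(\tau+h^{5/9})$ increases with $h$, and the mean of the numbers $\tau$ is at most $0.9M_*$. By concavity of $\log\phi$, the product of these gains is at least
$$\Bigl(\frac{M_*}{\phi(0.9M_*+M_*^{5/9})}\Bigr)^{N(M_*)}\ge1.$$

*Step 3: the remaining indices.* Let $i,\dots,K$ be the indices after the last interval of Step 2. Form the list $b_i,m_i,b_{i+1},\dots,m_{K-1},b_K$, where
$$b_k=M_0+h_k^{5/9},\quad m_k=(h_k-M_0)_+\quad(k<K),\qquad b_K=M_0K^p.$$
By (11), $\sum b_k^\beta\le17KM_0^\beta$. Lemma 2.6 gives a set $J$ of cost
$$U\le c_3K^p(\log2K)^{c_4},$$
with absolute constants $c_3,c_4$.

End an interval at each $j\in J$, and let $s$ be the length of the corresponding gap. Then $s\ge\max\{s_0,\tau,h_j^{5/9}\}$. By (11), $s\le3K(15K)^3M_0$, so $\log^2s\le M_0$. Also $M_0<h_j$, because the cost is finite. Lemma 2.4 gives a stage of gain at least $m_j/\phi(s)$.

Let $s'$ be the length of the last gap. The product of all gains is at least $\phi(s')/U\ge s'/U$. Moreover $s'\ge K^p$, and $s'\ge\tau+2$ for the number $\tau$ in (6). Therefore
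$$\psi(Y_K)\ge\frac{R^2s'}{16U^2}\ge\frac{R^2K^p}{16U^2},$$
which is the required bound. □

Define schedules $\mathcal S_n$ of length $n$ as follows. For $n\le11$, all calls are exact. For $n\ge12$, put $k=\lceil(\sqrt2-1)n\rceil\le n/2$ and
$$\mathcal S_n=(\mathcal S_k,\ \ n-2k\text{ cheap calls},\ \ \mathcal S_k).$$

**Theorem 3.2** *The schedule $\mathcal S_n$ has at most $3n^\beta$ exact calls, and its last call is exact. Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $0<\zeta\le1/L$. Run (3) with $D=\nabla f$ on $\mathcal S_n$ from any $x_0\in H$. Then there is $w\in\zeta\nabla f(x_n)+N_C(x_n)$ such that, for all $z\in C$,*
$$\|x_n-z\|^2+2n\zeta\bigl(f(x_n)-f(z)\bigr)+n^2\|w\|^2\le\|x_0-z\|^2.\tag{12}$$

*Proof* Rescale $f$ so that $\zeta=1$. Call a schedule *good* if it begins and ends with an exact call and satisfies (12) from every starting point, with $w$ taken from Lemma 2.7 at its last step. By (9), a single exact call is good.

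*Joining two schedules.* Take good schedules of lengths $n_1,n_2$, and put $m$ cheap calls between them. Let $n=n_1+m+n_2$. We claim that the result is good if
$$mn\le n_1n_2.\tag{13}$$
Note that (13) implies $m<n_2$.

Let $(y,w)$ and $(y',w')$ be the final pairs of the two parts. Adding (10) to (12) for the second part gives
$$\begin{aligned}
\|y'-z\|^2+2n_2\bigl(f(y')-f(z)\bigr)&+2m\bigl(f(y)-f(z)\bigr)+n_2^2\|w'\|^2\\
&\le\|y-z\|^2+m^2\|w\|^2.
\end{aligned}\tag{14}$$
Put $\Delta=f(y')-f(y)$. Averaging the cases $z=y$ and $z=y'$ yields
$$n_2^2\|w'\|^2+(n_2-m)\Delta\le m^2\|w\|^2.\tag{15}$$

We next show that $\|w'\|\le\|w\|$. Let $r=\|y'-y\|$, so that $\Delta\ge\langle w,y'-y\rangle\ge-r\|w\|$. If $\|w'\|>\|w\|$, then (14) with $z=y$ gives $(r-n_2\|w\|)^2\le m^2\|w\|^2$. Hence $\Delta\ge-(n_2+m)\|w\|^2$. Now (15) gives $\|w'\|\le\|w\|$, a contradiction.

Put
$$\lambda=\frac{2(n_1+m)}{n_2-m},\qquad \kappa=\frac{(n_1+m)(n_1n_2-mn)}{n_2-m}\ge0.$$
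Expansion shows that $(1+\lambda)n_2^2=n^2-\kappa$ and $n_1^2-(1+\lambda)m^2=\kappa$. Add (12) for the first part, (14), and $\lambda$ times (15). The result is
$$\|y'-z\|^2+2n\bigl(f(y')-f(z)\bigr)+n^2\|w'\|^2+\kappa\bigl(\|w\|^2-\|w'\|^2\bigr)\le\|x_0-z\|^2.$$
This proves the claim.

*The schedules $\mathcal S_n$.* The case $m=0$ shows that all-exact schedules are good. For $n\ge12$, condition (13) holds because $(n-2k)n\le(\sqrt2-1)^2n^2\le k^2$. So every $\mathcal S_n$ is good.

Let $K(n)$ count the exact calls. For $n\ge12$ we have $K(n)=2K(k)$, $k\ge5$ and $k-2\le(\sqrt2-1)(n-2)$. The bound $K(n)\le3(n-2)^\beta$ holds for $5\le n\le11$. Since $2(\sqrt2-1)^\beta=1$, it holds for all $n\ge5$ by induction. For $n\le4$, $K(n)=n\le3n^\beta$. □

*Remark 1* Consider schedules of length $n$ for (3) that end with an exact call and guarantee $f(x_n)-f(x^*)\le\Gamma\|x_0-x^*\|^2/(n\zeta)$ in the setting of Theorem 3.2, for a fixed $\Gamma\ge1/2$. By Theorems 3.1 and 3.2, the least possible number of exact calls lies between $n^\beta/(\log n)^{O(1)}$ and $3n^\beta$. We do not know whether the logarithmic factor is needed.

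The saving depends on $D$ being a gradient.

**Theorem 3.3** *Let $\zeta,d>0$. There is a constant $\Lambda_0$, depending only on $\zeta/d$, with the following property. Take any schedule of length $n$ that ends with an exact call and has $K\le n/\Lambda_0$ exact calls. Then there are a Euclidean space, a closed convex set $C$, an affine $d$-inverse strongly monotone operator $D$ with $VI(C,D)=\{x^*\}$, and $x_0\in C\setminus\{x^*\}$, for which (3) gives*
$$\|x_n-x^*\|\ge\tfrac12(n/K)^{1/10}\|x_0-x^*\|.$$

*Proof* Put $q=\min\{\zeta/(4d),1/2\}$. In the model for (3), every step is $x\mapsto x-Bx-\nu$, and there are no offsets. Consider an interval whose period has $s$ steps up to and including its last exact call, followed by $m$ cheap steps. We construct two stages on it.

*A stage of gain $1/s$, for $s,m\ge3$.* Take $\psi_{\mathcal I}=(\xi-\eta-m)_+$, input $2s+m$ and level $s$. The stored vector is $(1,-1)$ throughout the period, which ends at $(s,s+m)$. The four properties are immediate, with gain $m/(2s+m)\ge1/s$.

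*A stage of gain $m^{1/9}$, for $s\le m^{1.1}$ and $m$ large in terms of $q$.* Put
$$\ell=\lceil m^{0.55}\rceil,\qquad W=\ell/q,\qquad \varepsilon=\sqrt{2W/m}.$$
Let $U$ be the nilpotent forward shift on $\mathbb R^{\ell+s}$. Put $B_{\mathcal I}=q(I-U)$ and $\Lambda=I-B_{\mathcal I}$. Let $e$ have its first $\ell$ entries equal to $\ell^{-1/2}$ and the rest zero, and let $e'=\Lambda^{s-1}e$.

The vector $e'/\sqrt\ell$ is the law of a uniform variable on $\{1,\dots,\ell\}$ plus an independent binomial variable of variance at most $\ell^2/4$. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $3\ell$ points. The Cauchy–Schwarz inequality then gives $\|e'\|^2\ge1/6$.

The matrix $\Lambda$ is nonnegative, and $\sum_{j\ge0}\Lambda^j=q^{-1}\sum_{j\ge0}U^j$ has entries in $[0,1/q]$. Both $e$ and $e'$ have entry sum $\sqrt\ell$. Hence
$$\sum_{j\ge0}\langle u,\Lambda^jv\rangle\le W\qquad(u,v\in\{e,e'\}),\tag{16}$$
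and all terms of these sums are nonnegative.

Let $\theta=\sum_{0\le j<s-1}\langle e',\Lambda^je\rangle$. Take input $\varepsilon(s+m)$, level $W$, and
$$\psi_{\mathcal I}=\bigl(\varepsilon\xi-W-\langle e,z\rangle\bigr)_++\tfrac17\bigl(\langle e',z\rangle-\eta-\theta\bigr)_+.$$
We claim that the stored vector, in the coordinates $(\xi,\eta,z)$, is $(\varepsilon,0,-e)$ before step $s$, and $(\varepsilon,-\frac17,-e+\frac17e')$ from step $s$ to the end of the period. On this trajectory, (16) gives $|\langle e,z\rangle|\le W$ and $|\langle e',z\rangle|\le W$ at all times, including after the period.

Up to step $s$ we have $\varepsilon\xi\ge\varepsilon^2m=2W$, so the first bracket is nonnegative. The second bracket is nonpositive before step $s$. At step $s$ it equals $\frac67\|e'\|^2-\frac17\ge0$. Thus the stated vectors are subgradients at all exact calls, which proves the claim.

At these exact calls $\eta\le1/7\le W$. The period ends with $\xi=0$ and $\eta=(m+1)/7$. Afterwards both brackets are nonpositive whenever $\eta\ge W$. They are also nonpositive at $(\xi,0,0)$ for $\xi\le0$. So this is a stage, and its gain is
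$$\frac{(m+1)/7-W}{\varepsilon(s+m)}\ge c_q\,m^{1/8}\ge m^{1/9}$$
for large $m$, where $c_q>0$ depends only on $q$.

*Choice of intervals.* Let $N(M)$ count the maximal runs of at least $M$ cheap calls, and put $M_1=n/(4K)$. Some $M\ge M_1$ satisfies $N(M)\ge180nM^{-1.1}$. Otherwise, for $\Lambda_0$ large,
$$n\le K+KM_1+\int_{M_1}^\infty N(M)\,dM\le K+\frac n4+1800nM_1^{-0.1}<n.$$

End a period at each of these $N(M)\ge1$ runs. Use the second stage if $s\le M^{1.1}$, and the first otherwise. In the latter case $\log s\le1.1\,sM^{-1.1}\log M$. So in both cases the logarithm of the gain is at least $(\frac19-2sM^{-1.1})\log M$. The numbers $s$ sum to at most $n$. Hence the product of the gains is at least
$$M^{N(M)/10}\ge M_1^{1/10}>0.8\,(n/K)^{1/10}.$$

*The instance.* Apply Lemma 2.3. Since $\|U\|\le1$, the resulting $B$ is $1/(2q)$-inverse strongly monotone. Replace it by $B+\mu I$ with $\mu>0$ small. This map is $d/\zeta$-inverse strongly monotone, and the model iterates depend continuously on $\mu$.

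Now apply Lemma 2.1 with $\omega$ large. A solution of $VI(C_\omega,D_\omega)$ satisfies $\omega r=\psi(x)$ and $0\in(B+\mu I)x+\partial\psi(x)$. By strong monotonicity, the origin is the only solution. □

## 4 Application

We return to the split minimization problem of [11, Section 4], without the fixed point constraint. Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. For $i=1,2,3$, let $f_i:H_1\to\mathbb R$ and $\bar f_i:H_2\to\mathbb R$ be convex with Lipschitz gradients. Put
$$\Phi=\Bigl\{x:\ x\in\operatorname*{argmin}_Cf_i\ \text{ and }\ Ax\in\operatorname*{argmin}_Q\bar f_i\ \text{ for }i=1,2,3\Bigr\},$$
$$F(x,u)=\sum_{i=1}^3\bigl(f_i(x)+\bar f_i(u)\bigr)+\tfrac12\|Ax-u\|^2.$$
Let $L$ be a Lipschitz constant of $\nabla F$.

**Theorem 4.1** *Assume $\Phi\neq\emptyset$ and $0<\zeta\le1/L$, and fix $n\ge1$. Run (3) on $C\times Q$ with $D=\nabla F$, repeating $\mathcal S_n$ periodically. Then the whole sequence converges weakly to $(x^*,Ax^*)$ for some $x^*\in\Phi$. The proportion of steps that project onto $C$ and $Q$ is at most $3n^{\beta-1}$, which can be made arbitrarily small.*

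*Proof* Since $\Phi\ne\emptyset$, all terms of $F$ can be minimized at once. So the minimizers of $F$ on $C\times Q$ are the pairs $(x,Ax)$ with $x\in\Phi$.

Let $(y_j,w_j)$ be the final pair of the $j$th repetition. By (12), the distance from $y_j$ to each minimizer is nonincreasing, $F(y_j)$ tends to the minimum, and $w_j\to0$. Every weak cluster point is a minimizer, by weak lower semicontinuity. Hence $y_j$ converges weakly to a minimizer [2, Theorem 5.5].

We have $y_j=P_{C\times Q}(y_j-\zeta\nabla F(y_j)+w_j)$. So an exact step in the next repetition increases the distance to $y_j$ by at most $\|w_j\|$. By Lemma 2.7, a cheap step is no longer than the preceding exact step. By induction, all points of that repetition lie within $3^n\|w_j\|$ of $y_j$. The whole sequence therefore has the same weak limit. □

## 5 Examples and numerical results

The examples show why the exact calls cannot simply be spaced evenly.

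*Example 5.1* In $\mathbb R^2$, let $C=\{(x,r):r\ge|x|/2\}$ and $\zeta f(x,r)=40r$, with any $\zeta>0$. The origin is the only minimizer. Run (3) with $m\ge2$ cheap calls after every exact call, starting at $(5m+5)(2,-1)$.

The first step gives $(3m-5)(2,1)$ and stores the half-space of the right edge of $C$. Each cheap step subtracts $8(2,1)$. The run thus ends at $(5m+5)(-2,-1)$, the mirror image of the starting point. So the sequence is periodic and never reaches the minimizer.

*Example 5.2* In (2), keep only the call that defines $y_n$ exact, with $E=H$ until that call is first made. Let $\alpha_n=\alpha$, and suppose that
$$\theta:=(1-a)^2+(1-a)+(1-\alpha)>2.$$
Take $C=\{(x,r):r\ge|x|\tan\varphi\}$ and $\zeta D=(0,1)$. Use coordinates $(\rho,\sigma)$ along the right edge of $C$ and along its outer normal. If $T_n=(\rho,\sigma)$ with $\rho>\sin\varphi$ and $|\sigma|<\cos\varphi$, then
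$$y_n=(\rho-\sin\varphi,\ 0),\qquad T_{n+1}=(\rho-\theta\sin\varphi,\ a\alpha\sigma).$$
The mirror image of $T_n$ is $(-\rho\cos2\varphi-\sigma\sin2\varphi,\ -\rho\sin2\varphi+\sigma\cos2\varphi)$. Equating it to $T_{n+1}$ gives a linear system whose solution satisfies
$$\rho=(\theta/2+o(1))\varphi,\qquad \sigma=O(\varphi^2)\qquad(\varphi\to0).$$
For small $\varphi$ this solution meets the two conditions above. The first point $T_n$ is a translate of the starting point, so it can be placed there. Then $y_n$ alternates between two points, neither of which is the solution.

Table 1 lists the number of exact projections in $\mathcal S_n$, computed from the recursion that defines it. Each of these schedules satisfies (12).

**Table 1** Exact projections in $\mathcal S_n$

| $n$ | $12$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|---|
| Exact projections | 10 | 64 | 384 | 2560 | 81920 |
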